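\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{How many clean labels does transfer regression need?\\ A cube-root threshold under oblivious corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the minimax rate of transfer regression when only $m$ of the $n$ target labels are clean, for every $1\le m\le n$. The design is standard Gaussian, the corruption is independent of it, and the dimension satisfies $n^{1+\gamma}\le p\le e^n$. A large clean source has a sparse coefficient vector within $\ell_1$ distance $h$ of the target. At noise level $\sigma$, the optimal squared error is the error of the source plus a term of order
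\[
\min\Big\{h^2,\ \frac{h\sigma\sqrt{n\log p}}{m}+\frac{h^2\sqrt n\,\log p}{m^{3/2}}\Big\}.
\]
The last summand survives without noise. In that case the target sample improves the order of the error if and only if $m\gg n^{1/3}(\log p)^{2/3}$. The extended Lasso transfer estimator of Pan (2025) fails for every choice of its tuning parameters as soon as $m\le\sqrt{n\log p}/5$. We also obtain the rate for $\ell_q$ shifts, $0<q<1$. Our estimator uses the model parameters and is not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

A faulty sensor or a broken annotation pipeline can spoil most of the labels in a data set and leave the covariates intact. If a clean sample from a related population is available, it can be used to estimate most of the regression vector. The damaged sample then only has to reveal the shift between the two populations.

\citet{pan} proposed to estimate this shift by the extended Lasso of \citet{nt}. For a shift of $\ell_1$ norm at most $h$ and $k$ corrupted labels, his bound on the joint error in the coefficients and the corruptions contains the term $\sqrt{k\log n/n}$, and it assumes $k\log(p\vee n)/n\to0$. His experiments go much further. They use up to $90\%$ random corruptions and report a breakdown point above one half. We ask how far this can be taken: how many of the $n$ target labels must be clean, and what error is then possible?

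Corruptions that depend on the design cannot be tolerated in a majority of the labels; see \citet{dt} and \citet{dgkpx} for rates under such corruptions. Corruptions that are independent of the design are called oblivious. With $m$ clean labels, oblivious corruptions multiply the noise level by $n/m$ \citep{dns}. For $s$-sparse vectors, \citet{dln} obtained the squared error $\sigma^2sn\log p/m^2$ with a penalized Huber loss when $m\gtrsim\sqrt{ns\log p}$. Without noise the known obstacles are computational. Indeed, $p+1$ clean labels identify a $p$-dimensional vector however large $n$ is, while \citet{dgklp} and \citet{cs} prove lower bounds for statistical query algorithms.

The shifts used in transfer learning are only approximately sparse. Without corruption, the rates over $\ell_q$ balls are due to \citet{rwy}, their noiseless counterparts go back to \citet{donoho}, and the transfer problem was treated by \citet{lcl}. We show that approximate sparsity changes the picture under corruption. Even without noise, the outliers impose a polynomial cost that no amount of computation removes. We work with a standard Gaussian design, oblivious corruptions and $n^{1+\gamma}\le p\le e^n$; the full conditions are (C1)--(C4) below. Our results are as follows.

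\begin{itemize}
\item We find the minimax rate, up to constants, for all $m$, all noise levels and all $\ell_q$ balls of shifts with $0<q\le1$ (Theorem~\ref{th:main}). Until it reaches the trivial value $h^2$, the shift term is $(n/m)^{1-q/2}$ times its value for $m$ labels and no outliers.

\item The main step is a lower bound that holds without noise (Proposition~\ref{prop:lower}). For $q=1$ it equals $h^2\min\{1,\sqrt n\log p/m^{3/2}\}$, up to a constant. It is attained by minimizing a smoothed Huber loss under one nonconvex constraint (Proposition~\ref{prop:upper}). Hence the noiseless breakdown occurs at $m\asymp n^{1/3}(\log p)^{2/3}$.

\item The estimator of \citet{pan} breaks down by $m\asymp\sqrt{n\log p}$, even with a perfect source and the best tuning (Proposition~\ref{prop:lasso}). So in the noiseless case there is a polynomial range of $m$, for polynomial $p$, in which it gains nothing and the optimal estimator gains a power of $n$.
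\end{itemize}

To our knowledge, neither the noiseless term nor its threshold has appeared before. The term that involves $\sigma$ is the expected analogue of the rate of \citet{dln}, and we use their argument for its lower bound. What is new for that term is an upper bound with no condition on $m$.

Section 2.2 gives the model, the estimator and the upper bound. Section 2.3 gives the lower bound and the minimax rate, and Section 2.4 treats the extended Lasso. Section 3 discusses limitations. The proofs are in the Appendix.

\section{Methodology and main results}

\subsection{Notations}
We write $\|z\|_q^q=\sum_j|z_j|^q$, and $\|z\|_0$ is the number of nonzero entries of $z$. Throughout, $\ell=\log p$ and $p\ge3$. The letter $Z$ denotes a standard Gaussian variable independent of everything else, $\phi_b$ is the $N(0,b^2)$ density, and $\phi=\phi_1$. Mutual information is $I(\cdot\,;\cdot)$. The constants $c,C>0$ depend only on the parameters $q$ and $\gamma$ below, and may change from line to line.

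\subsection{Huber transfer regression with a trimmed constraint}

The target and source samples are
\begin{align*}
\Y&=\X\beta^*+e^*+\sigma\epsilon, &&\X\in\R^{n\times p},\\
\Y^{S}&=\X^{S}w+\sigma\epsilon^{S}, &&\X^S\in\R^{N\times p},
\end{align*}
where $\sigma\ge0$. The rows of $\X$ are $X_i^\top$, and the shift is $\Delta=\beta^*-w$. Fix $q\in(0,1]$ and $\gamma>0$. We use the following conditions.

\begin{enumerate}[{(C}1{)}]
\item \textbf{Covariates.} The entries of $\X$ and $\X^S$ are independent $N(0,1)$ variables.
\item \textbf{Noise and corruption.} The vectors $\epsilon,\epsilon^S$ are standard Gaussian, and $\X$, $(e^*,\epsilon)$, $\X^S$, $\epsilon^S$ are independent. There is an unknown nonrandom set of $m\ge1$ indices on which $e^*$ vanishes. The other entries of $e^*$ are arbitrary, and may depend on $\beta^*$, $w$ and $\epsilon$.
\item \textbf{Sample sizes.} We have $p\ge(n\vee s)^{1+\gamma}$, $\log p\le n$, $n\ge C_0$ and $N\ge n\vee C_0s\log p$, where $C_0=C_0(q,\gamma)$ is large enough.
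\item \textbf{Signal.} We have $\|w\|_0\le s$ and $\|\Delta\|_q\le h$, where $s\ge1$ and $h>0$.
\end{enumerate}

The number of corrupted labels is thus at most $k=n-m$. The case $q=1$ is the shift constraint of \citet{pan}. We do not impose his lower bound on the nonzero coefficients. Some restriction like (C2) is needed when $m\le n/2$. Otherwise half of the labels could follow $w+h\mathbf e_1$ and half $w-h\mathbf e_1$, where $\mathbf e_1$ is the first basis vector, and the error would be at least $h$.

Two quantities describe the rate:
\begin{equation}\label{eq:R}
\eta=h\Big(\frac{\ell}{m}\Big)^{1/q-1/2},\qquad
R(t)^2=h^q\Big(\frac{t\sqrt{n\ell}}{m}\Big)^{2-q}.
\end{equation}
Here $\eta$ is the accuracy that $m$ exact measurements give on the $\ell_q$ ball. A direct calculation shows that
\begin{equation}\label{eq:Reta}
R(\eta)^2=\eta^2\Big(\frac nm\Big)^{1-q/2}=h^2\Big(\frac{m_*}{m}\Big)^{\frac{4-q^2}{2q}},
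\qquad m_*=n^{\frac q{q+2}}\,\ell^{\frac2{q+2}}.
\end{equation}

Let $\tilde w$ be an estimate of $w$ computed from the source, and let $\delta$ be a bound on its $\ell_2$ error. For a candidate shift $\theta$, let $\xi_i(\theta)=Y_i-X_i^\top(\tilde w+\theta)$ be the residuals. Let $Q(\theta)$ be the sum of the $m$ smallest squared residuals, the least trimmed squares criterion of \citet{rous}. Finally, put
\[
L_b(\theta)=\sum_{i=1}^n\rho_b(\xi_i(\theta)),\qquad \rho_b(x)=\E|x+bZ|.
\]
The function $\rho_b$ is a smooth version of the Huber loss with threshold $b$. In Algorithm~\ref{alg}, $B\ge1$ is a large constant that depends only on $q$.

\begin{algorithm}[ht]
\caption{Huber transfer regression with a trimmed constraint}\label{alg}
\begin{algorithmic}[1]
\Require $(\X,\Y)$, $\tilde w$, and $\delta,\sigma,h,q,m$.
\State Set $\tau=\sigma+\delta+\eta$ and $\mathcal F=\{\theta:\|\theta\|_q\le h,\ Q(\theta)\le9m\tau^2\}$.
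\State Set $t=0$, $\theta_0=0$ and $r_0=h$.
\While{$r_t>8\delta+BR(\tau)$}
\State Set $b_t^2=122\tau^2+r_t^2/16$.
\State Take $\theta_{t+1}\in\argmin\{L_{b_t}(\theta):\theta\in\mathcal F,\ \|\theta-\theta_t\|_2\le r_t\}$, or $\theta_{t+1}=\theta_t$ if no point is feasible.
\State Set $r_{t+1}=r_t/2$ and increase $t$ by one.
\EndWhile
\Ensure $\hat\beta=\tilde w+\theta_t$.
\end{algorithmic}
\end{algorithm}

The two criteria cover each other's failures. A wrong candidate can fit $m$ labels closely only if many corruptions are small enough to be offset by its error. But those same corruptions make the Huber risk steep at that candidate. In location estimation, \citet{pjl} also combine a modal criterion with the median. The next lemma makes the first half of the argument precise. Its proof uses a weighted form of Maurey's random approximation \citep{pisier}.

\begin{lemma}\label{lem:cons}
Assume (C1) and $\ell\le m\le n\le p$. Fix $W\in\R^n$, $v\in\R^p$ with $\|v\|_2\le\delta$, and $\tau\ge\delta+\eta$. Put
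\[
G(x)=\sum_{i=1}^n e^{-W_i^2/(2x^2)},\qquad U(z)^2=\|v+z\|_2^2+122\tau^2 .
\]
With probability at least $1-e^{-m}$, the following holds for all $z$ with $\|z\|_q^q\le2h^q$. If the $m$ smallest squared entries of $W+\X(v+z)$ sum to at most $9m\tau^2$, then
\[
\frac{G(U(z))}{U(z)}\ge\frac{c\,m}{\tau}.
\]
\end{lemma}

\begin{proposition}\label{prop:upper}
Assume (C1), (C2), $n\le p$ and $\|\Delta\|_q\le h$. Condition on a source estimate with $\|\tilde w-w\|_2\le\delta$. With probability at least $1-C/p$, the output of Algorithm~\ref{alg} satisfies
\[
\|\hat\beta-\beta^*\|_2\le C\big(\delta+\min\{h,R(\sigma+\delta+\eta)\}\big).
\]
\end{proposition}

Only the independence of $\tilde w$ from the target sample and its accuracy are used. With several sources that each lie within $\ell_1$ distance $h$ of the target, one may take $w$ to be their average and $\tilde w$ to be any estimate of it.

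\subsection{The minimax rate}

\begin{proposition}\label{prop:lower}
Assume (C1), $n^{1+\gamma}\le p\le e^n$ and $n\ge C_0$. Let $\sigma\ge0$ be arbitrary and let $w=0$ be known. For every estimator $\hat\beta$ there are a shift with $\|\Delta\|_q\le h$ and a deterministic $e^*$ with at least $m$ zero entries such that
\[
P\big(\|\hat\beta-\beta^*\|_2\ge c\min\{h,R(\eta)\}\big)\ge\tfrac12 .
\]
\end{proposition}

The idea is to let the small entries of $\Delta$ play the role of noise. They blur the clean labels at scale $\eta$. The corruptions are drawn from a wide Gaussian law with a dent of width $\eta$ at the origin, and the blurred clean labels fill the dent. The resulting errors look Gaussian with standard deviation of order $\eta n/m$, and they hide the large entries of $\Delta$.

The difficulty is that the small entries are not noise. They are parameters, the clean labels measure them exactly, and an estimator that learned them could remove the blur. We therefore hide each entry behind the smaller ones, in a cascade that ends in a continuously distributed block. The use of a signal's tail as noise is familiar from sparse recovery \citep{pw}. The cascade has the form of a sparse superposition code with a power allocation \citep{jb}, and each of its steps is a soft covering argument \citep{wyner}.

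\begin{theorem}\label{th:main}
Assume (C1)--(C4) and let $1\le m\le n$. Put
\[
\psi=\frac{\sigma^2s\log p}{N}+\min\big\{h^2,\ R(\sigma+\eta)^2\big\}.
\]
There is an estimator, depending on $(s,h,q,m,\sigma)$, such that $\|\hat\beta-\beta^*\|_2^2\le C\psi$ with probability at least $1-C/p$, uniformly over the model. Conversely, every estimator satisfies
\[
\sup P\big(\|\hat\beta-\beta^*\|_2^2\ge c\psi\big)\ge\tfrac12,
\]
where the supremum is over $w$, $\Delta$ and the corruptions allowed by (C2) and (C4).
\end{theorem}

For $q=1$, the quantity $R(\sigma+\eta)^2$ is the sum displayed in the abstract. There is no additive term in the number of corruptions. In particular, corrupting any fixed fraction of the labels below one changes the rate only by a constant. Equations \eqref{eq:R} and \eqref{eq:Reta} also locate the breakdown.

\begin{corollary}
Consider a sequence of problems satisfying (C1)--(C4), with $q,\gamma$ fixed, $n\to\infty$ and $\sigma^2s\log p/N=o(h^2)$. An estimator with $\|\hat\beta-\beta^*\|_2=o_P(h)$ uniformly over the model exists if and only if
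\[
m\gg n^{\frac q{q+2}}(\log p)^{\frac2{q+2}}+\frac\sigma h\sqrt{n\log p}.
\]
\end{corollary}

An error of order $h$ is achieved by ignoring the target sample. The corollary therefore says exactly when that sample improves the order of the error.

\subsection{Breakdown of the extended Lasso}

Given an exact source estimate, the estimator of \citet{pan} is $w+\hat\Delta$, where
\begin{equation}\label{eq:pan}
(\hat\Delta,\hat e)\in\argmin_{\theta,e}\Big\{\frac1{2n}\|\Y-\X(w+\theta)-\sqrt n\,e\|_2^2+\lambda_\Delta\|\theta\|_1+\lambda_e\|e\|_1\Big\}.
\end{equation}

\begin{proposition}\label{prop:lasso}
Assume (C1), $\log p\le n$ and $m\le\sqrt{n\log p}/5$. Let $\sigma\ge0$ and $\Delta=h\mathbf e_1$. There is a deterministic $e^*$ with $m$ zero entries for which the following event has probability tending to one as $p\to\infty$: for all $\lambda_\Delta,\lambda_e>0$, every solution of \eqref{eq:pan} has $\|\hat\Delta-\Delta\|_2\ge h$.
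\end{proposition}

This covers data-dependent tuning. It is a sparse counterpart of the barrier at $m\asymp\sqrt{np}$ that \citet{cs} prove for convex $M$-estimators. As an example, take $q=1$, $\sigma=0$, $p=n^2$ and $m\asymp n^{2/5}$. The minimax squared error is of order $h^2n^{-1/10}\log n$, while the worst-case squared error of \eqref{eq:pan} is at least $h^2$.

\section{Discussion}

Under oblivious corruption, transfer regression can work far beyond a breakdown point of one half. The limit is set by two kinds of noise, the measurement error $\sigma$ and the unresolved part $\eta$ of the shift. The outliers amplify both in the same way.

Our results have several restrictions. The design is standard Gaussian, and the loss concerns the coefficients only. Algorithm~\ref{alg} needs the model parameters and solves nonconvex problems. We do not know whether a polynomial-time method can succeed between the thresholds $n^{1/3}(\log p)^{2/3}$ and $\sqrt{n\log p}$. The hard shifts in Proposition~\ref{prop:lower} have of order $n$ nonzero entries, so that bound does not apply to shifts known to be very sparse. Finally, the lower bound for $R(\sigma)$ lets the corruptions depend on $\epsilon$, as in Huber's contamination model for the errors. If this is forbidden, the upper bound and Proposition~\ref{prop:lower} still hold, but we do not claim that the term $R(\sigma)$ is sharp.

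\section*{Appendix: Proof of Main Results}

\subsection*{A. The upper bound}

\noindent\textbf{Proof of Lemma \ref{lem:cons}:}
Put $k_0=m/\ell\ge1$ and $\mu=hk_0^{-1/q}$, so that $\eta^2=k_0\mu^2$ and $\mu\le\eta$. Let $z$ satisfy the hypotheses, and let $\mathcal I$ index the $m$ smallest squared entries.

\emph{Step 1: rounding.} Hold $\X$ fixed. Round each $z_j$, independently and without bias, to a neighbouring point $z_j'$ of the grid $\{\pm\mu\sqrt i:i=0,1,\dots\}$. Let $V_j$ be the variance of $z'_j$ and let $\pi_j=\min\{1,|z_j|/\mu\}$. Then
\[
\sum_j\pi_j\le\|z\|_q^q/\mu^q\le2k_0 .
\]
All gaps of the grid are at most $\mu$, and the gap at $|z_j|>\mu$ is at most $\mu^2/|z_j|$. Hence $P(z_j'\ne0)\le\pi_j$, $V_j\le\mu^2\pi_j$ and $V_jz_j^2\le\mu^4\pi_j$. It follows that $\sum_jV_j\le2\eta^2$ and $\sum_jV_jz_j^2\le2\eta^4$. Consequently
\[
\E\big|\|v+z'\|_2^2-\|v+z\|_2^2\big|\le2\Big(\sum_jV_j(v_j+z_j)^2\Big)^{1/2}+\sum_jV_j\le5\tau^2 .
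\]
Now let $j$ maximize $\sum_{i\in\mathcal I}X_{ij}^2/(\eta^2+z_j^2)$. By unbiasedness,
\[
\E\sum_{i\in\mathcal I}\big(W_i+X_i^\top(v+z')\big)^2\le9m\tau^2+\sum_lV_l\sum_{i\in\mathcal I}X_{il}^2
\le9m\tau^2+\frac{4\eta^4}{\eta^2+z_j^2}\sum_{i\in\mathcal I}X_{ij}^2 .
\]
We always have $\eta^2+z_j'^2\le3(\eta^2+z_j^2)$. Three applications of Markov's inequality, each failing with probability at most $1/4$, give a realization $z'$ with
\begin{gather}
\|z'\|_0\le8k_0,\qquad\big|\|v+z'\|_2^2-\|v+z\|_2^2\big|\le20\tau^2,\label{eq:round1}\\
\sum_{i\in\mathcal I}\Big[\big(W_i+X_i^\top(v+z')\big)^2-\omega X_{ij}^2\Big]\le36m\tau^2,
\qquad\omega=\frac{48\eta^4}{\eta^2+z_j'^2}.\label{eq:round2}
\end{gather}
Since $|z_l|\le\mu(2k_0)^{1/q}$ for every $l$, the pair $(z',j)$ belongs to a nonrandom set $\mathcal N$ of size at most
\[
p\big(1+2p\lceil(2k_0)^{2/q}\rceil\big)^{8k_0}\le e^{C_2m},
\]
where $C_2$ depends only on $q$. Note that $\omega$ is a function of this pair.

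\emph{Step 2: a union bound.} Now let $\X$ be random. For a fixed pair $(z',j)\in\mathcal N$, define the independent variables
\[
\zeta_i=\exp\Big(-\frac{(W_i+X_i^\top(v+z'))^2-\omega X_{ij}^2}{200\tau^2}\Big).
\]
Call the pair \emph{light} if $\sum_i\E\zeta_i\le c_0m$, where $c_0=e^{-C_2-3}$. Inequality \eqref{eq:round2} implies $\prod_{i\in\mathcal I}\zeta_i\ge e^{-m}$. For a light pair, the probability that this holds for some set $\mathcal I$ of size $m$ is at most
\[
e^m\sum_{|\mathcal I|=m}\prod_{i\in\mathcal I}\E\zeta_i\le\frac{e^m(c_0m)^m}{m!}\le(e^2c_0)^m .
\]
So, outside an event of probability $e^{-m}$, no pair produced by Step 1 is light.

\emph{Step 3: the expectation.} Put $\lambda=\omega/(100\tau^2)\le1/2$. The factor $e^{\lambda X_{ij}^2/2}$ changes the variance of $X_{ij}$ to $1/(1-\lambda)$ and contributes the constant $(1-\lambda)^{-1/2}$. Gaussian integration gives
\[
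\sum_i\E\zeta_i=\frac{10\tau}{\sqrt{1-\lambda}}\,\frac{G(U')}{U'},\qquad
U'^2=100\tau^2+\|v+z'\|_2^2+\frac{\lambda(v_j+z_j')^2}{1-\lambda}.
\]
Because $\omega z_j'^2\le48\eta^4$, the last summand is at most $4\lambda(\delta^2+z_j'^2)\le2\delta^2+2\eta^2\le2\tau^2$. With \eqref{eq:round1} this gives
\[
\tfrac{80}{122}\,U(z)^2\le U(z)^2-42\tau^2\le U'^2\le U(z)^2 .
\]
The function $G$ is nondecreasing and the pair is not light. Hence $c_0m<18\tau\,G(U(z))/U(z)$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:upper}:}
If $m<\ell$, then $R(\tau)\ge R(\eta)\ge\eta\ge h$. The loop is then not entered, and the error is at most $\delta+h$. So assume $m\ge\ell$.

Put $v=w-\tilde w$ and $W=e^*+\sigma\epsilon$. Then
\[
\xi_i(\Delta-z)=W_i+X_i^\top(v+z).
\]
On the clean set, the $\xi_i(\Delta)$ are independent centred Gaussian variables with variance at most $\tau^2$. Thus $\Delta\in\mathcal F$ with probability at least $1-e^{-m}$. The remaining events are bounded conditionally on $W$, which is independent of $\X$.

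Let $\Phi(x)=\sum_i\E_Z|W_i+xZ|$. Then
\begin{equation}\label{eq:Phi}
\E L_b(\Delta-z)=\Phi\Big(\sqrt{b^2+\|v+z\|_2^2}\Big),\qquad\Phi'(x)=\sqrt{2/\pi}\,G(x).
\end{equation}
For fixed $b$ and $H$, let $D$ be the supremum over $\|z\|_1\le H$ of the absolute difference between $L_b(\Delta-z)-L_b(\Delta)$ and its mean. We use the contraction principle \citep[Theorem 4.12]{lt}. It states that
\[
\E F\Big(\tfrac12\sup_{x\in\mathcal T}\Big|\sum_i\varepsilon_i\varphi_i(x_i)\Big|\Big)\le\E F\Big(\sup_{x\in\mathcal T}\Big|\sum_i\varepsilon_ix_i\Big|\Big)
\]
for random signs $\varepsilon_i$, bounded $\mathcal T\subset\R^n$, convex increasing $F$, and $1$-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$. Since $\rho_b$ is $1$-Lipschitz, symmetrization and contraction give, for $\lambda>0$,
\[
\E e^{\lambda D}\le\E\exp\Big(4\lambda H\Big\|\sum_i\varepsilon_iX_i\Big\|_\infty\Big)\le2p\,e^{8\lambda^2H^2n}.
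\]
Hence $D\le10H\sqrt{n\ell}$ with probability at least $1-2p^{-2}$.

We apply this at every step $t$ of the loop, with $b=b_t$ and
\[
H=H_t=4h^{\frac q{2-q}}r_t^{\frac{2(1-q)}{2-q}} .
\]
These values are nonrandom. There are at most $1+q^{-1}\log_2n$ steps, because $R(\tau)\ge\eta\ge hn^{-1/q}$. So these events, the event of Lemma~\ref{lem:cons} and $\{\Delta\in\mathcal F\}$ hold together with probability at least $1-C/p$.

On their intersection we prove by induction that $\|\theta_t-\Delta\|_2\le r_t$. This is clear for $t=0$. If it holds at $t$, then $\Delta$ is feasible in line 5 of the algorithm. The vector $z=\Delta-\theta_{t+1}$ has $\|z\|_q^q\le2h^q$ and $\|z\|_2\le2r_t$, so $\|z\|_1\le H_t$ by H\"older's inequality. From $L_{b_t}(\theta_{t+1})\le L_{b_t}(\Delta)$ we get
\begin{equation}\label{eq:basic}
\Phi\Big(\sqrt{b_t^2+\|v+z\|_2^2}\Big)-\Phi\Big(\sqrt{b_t^2+\|v\|_2^2}\Big)\le10H_t\sqrt{n\ell}.
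\end{equation}
Suppose that $\|z\|_2>r_t/2$, and write $U=U(z)$. Since $\delta<r_t/8$, we have $\|v+z\|_2\ge3r_t/8$. Therefore
\[
b_t^2+\|v\|_2^2\le U^2,\qquad b_t^2+\|v+z\|_2^2=U^2+r_t^2/16\le2U^2 .
\]
By \eqref{eq:Phi}, the monotonicity of $G$ and Lemma~\ref{lem:cons}, the left side of \eqref{eq:basic} is at least
\[
\sqrt{2/\pi}\;G(U)\,\frac{r_t^2}{40U}\ge\frac{c\,m\,r_t^2}{\tau}.
\]
Then \eqref{eq:basic} gives $r_t^{2/(2-q)}\le Ch^{q/(2-q)}\tau\sqrt{n\ell}/m$, which means $r_t\le CR(\tau)$. For $B$ large this contradicts the loop condition, and the induction is complete.

When the loop ends, $r_t\le\min\{h,8\delta+BR(\tau)\}$, and $\|\hat\beta-\beta^*\|_2\le\delta+r_t$. \qed

\subsection*{B. The lower bound}

Put $\nu=\gamma/(1+\gamma)$, so that $n\le p^{1-\nu}$. We assume throughout that $n$ is large in terms of $q$ and $\gamma$. We first record a standard form of Fano's inequality.

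\begin{lemma}\label{lem:fano}
Let $1\le K\le p^{1-\nu/2}$ be an integer and let $r>0$. There is a random vector $\theta$, supported on the first $\lfloor p/3\rfloor$ coordinates and with exactly $K$ nonzero entries, all equal to $r/\sqrt K$, that has the following property. If $I(\theta;\mathcal D)\le\nu K\ell/40$, then every estimator based on $\mathcal D$ has $\|\hat\theta-\theta\|_2\ge r/2$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Take $K$ disjoint groups of $M_0\ge p^{\nu/2}/4$ coordinates, and choose one coordinate in each group. A Hamming ball of radius $K/2$ contains at most $2^KM_0^{K/2}$ such choices. Greedy selection therefore gives at least $(\sqrt{M_0}/2)^K\ge e^{\nu K\ell/5}$ choices that differ pairwise in at least $K/2$ groups. The corresponding vectors are at distance at least $r$ from each other. Let $\theta$ be uniform on them and apply Fano's inequality.
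\end{proof}

In the next two lemmas, $\ell\le m\le n$. Set
\[
(\alpha,T)=\begin{cases}\big(2m/n,\ \eta n/(4m)\big),&m\le n/4,\\(1,\ \eta),&m>n/4.\end{cases}
\]
In both cases $n\alpha\le4m$, $T\ge\eta$ and $T\ge\eta n/(4m)$. The law of the corruptions will be
\[
\mathcal E=\alpha\delta_0+N(0,T^2)-\alpha N(0,\eta^2),
\]
where $\delta_0$ is the point mass at zero. If $\alpha=1$, this is $\delta_0$. If $\alpha<1$, then
\begin{equation}\label{eq:dent}
\alpha\phi_\eta(y)=\tfrac12\,\phi_T(y)\,e^{-(\eta^{-2}-T^{-2})y^2/2}\le\tfrac12\phi_T(y).
\end{equation}
So $\mathcal E$ is a probability measure, and for $\alpha<1$ it dominates each of $\alpha\delta_0$, $\frac12N(0,T^2)$ and $\alpha N(0,\eta^2)$. By Chernoff's bound, $n$ independent draws from $\mathcal E$ contain at least $m$ zeros with probability at least $1-e^{-m/4}\ge3/4$.

Let $f_b$ be the density of $\mathcal E*N(0,b^2)$. For $e\sim\mathcal E$, the $\chi^2$ information between $Z$ and $aZ+bZ'+e$, with $Z'$ an independent copy of $Z$, is
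\[
\chi(a,b)^2=\iint\frac{\big(f_b(y-az)-f_{\sqrt{a^2+b^2}}(y)\big)^2}{f_{\sqrt{a^2+b^2}}(y)}\,\phi(z)\,dz\,dy .
\]

\begin{lemma}\label{lem:chi}
There is a universal constant $C_1$ such that, for $0<a\le b/4$,
\[
\chi(a,b)\le C_1a\,\kappa(b),\qquad\kappa(b)=\frac1T+\frac{\sqrt\alpha}{b}\min\Big\{1,\frac{\eta^2}{b^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $A_x(z,y)=\phi_x(y-az)-\phi_{\sqrt{x^2+a^2}}(y)$. Gaussian integration gives
\begin{equation}\label{eq:gauss}
\iint\frac{A_x(z,y)^2}{\phi_{\sqrt{x^2+a^2}}(y)}\,\phi(z)\,dz\,dy=\frac{a^2}{x^2}.
\end{equation}
If $\alpha=1$, then $\chi(a,b)=a/b\le a\kappa(b)$. Let $\alpha<1$, and put $x_1^2=T^2+b^2$ and $x_2^2=\eta^2+b^2$. Then $\chi(a,b)$ is the norm of
\[
A_{x_1}+\alpha(A_b-A_{x_2})
\]
in $L^2\big(\phi(z)\,dz\,dy/f_{\sqrt{a^2+b^2}}(y)\big)$. Convolve the three lower bounds on $\mathcal E$ with $N(0,a^2+b^2)$ and use \eqref{eq:gauss}. This gives
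\[
\|A_{x_1}\|\le\sqrt2\,a/T,\qquad\|\alpha A_b\|\le\sqrt\alpha\,a/b,\qquad\|\alpha A_{x_2}\|\le\sqrt\alpha\,a/b,
\]
which proves the lemma for $b\le2\eta$.

For $b>2\eta$ we use the cancellation between $A_b$ and $A_{x_2}$. For $(\varrho,\varsigma)\in[0,1/4]^2$, let $\Lambda_{\varrho,\varsigma}$ be the likelihood ratio
\[
\text{of }\ N\left(0,\begin{pmatrix}1&\varrho\\\varrho&1-\varsigma\end{pmatrix}\right)\ \text{ with respect to }\ N(0,I_2).
\]
These covariance matrices have eigenvalues in $[1/2,5/4]$. Hence
\[
|\partial_\varrho\partial_\varsigma\Lambda_{\varrho,\varsigma}(x)|\le C(1+\|x\|_2^4)\,e^{\|x\|_2^2/10}
\]
with a universal constant, and the right side lies in $L^2(N(0,I_2))$. Now take $d^2=a^2+b^2+\eta^2$, $\varrho=a/d$ and $\varsigma=\eta^2/d^2$. Then
\[
\frac{(A_b-A_{x_2})(z,y)}{\phi_d(y)}=\big(\Lambda_{\varrho,\varsigma}-\Lambda_{0,\varsigma}-\Lambda_{\varrho,0}+\Lambda_{0,0}\big)(z,y/d).
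\]
This mixed difference has norm at most $C\varrho\varsigma$ in $L^2(N(0,I_2))$. Since $f_{\sqrt{a^2+b^2}}\ge\alpha\phi_d$, we conclude that $\|\alpha(A_b-A_{x_2})\|\le C\sqrt\alpha\,a\eta^2/b^3$.
\end{proof}

The next lemma supplies the bottom of the cascade, where nothing smaller is left to act as noise.

\begin{lemma}\label{lem:bottom}
Let $\X_B$ be an $n\times(4n+2)$ standard Gaussian matrix. Let $u$ be uniform on the sphere of radius $b_0\le\eta/\sqrt n$ in $\R^{4n+2}$, and let $e\sim\mathcal E^{\otimes n}$. If these are independent, then
\[
I(\X_B;\X_Bu+e)\le C(1+m^2/n).
\]
\end{lemma}

\begin{proof}
The set $S=\{i:e_i=0\}$ is independent of $\X_B$, so conditioning on it does not decrease the information. Fix $S$, write $Y=\X_Bu+e$, and let $\X_S$ consist of the rows of $\X_B$ in $S$. By the chain rule,
\begin{equation}\label{eq:split}
I(\X_B;Y)\le I(\X_S;\X_Su)+I(\X_B,u;Y_{S^c}).
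\end{equation}

The second term is absent if $\alpha=1$. Otherwise the $e_i$ with $i\notin S$ are independent with density $g=(\phi_T-\alpha\phi_\eta)/(1-\alpha)$. The function $\log(1-\frac12e^{-x^2/2})$ has a bounded second derivative, so \eqref{eq:dent} gives $|(\log g)''|\le C/\eta^2$. By Taylor's formula, $\mathrm{KL}(g(\cdot-x)\,\|\,g)\le Cx^2/\eta^2$. The second term of \eqref{eq:split} is therefore at most $Cnb_0^2/\eta^2\le C$.

For the first term, rescale so that $b_0=1$. Let $u'$ be an independent copy of $u$, and put $O=\langle u,u'\rangle$. Add independent $N(0,t^2)$ noise to each entry of $\X_Su$. For one row, the likelihood ratios of $u$ and $u'$ with respect to the product of the marginals have inner product $(1-O/(1+t^2))^{-1}$, by Mehler's formula. Since $\mathrm{KL}\le\log(1+\chi^2)$, the information is at most
\[
\log\E\Big(1-\frac O{1+t^2}\Big)^{-|S|}\le\log\E(1-O)^{-|S|}.
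\]
The inequality follows from a power series expansion, because $O$ is symmetric. The variable $(1-O)/2$ has the Beta law with both parameters equal to $(4n+1)/2$. Thus
\[
\E(1-O)^{-|S|}=\prod_{i=1}^{|S|}\frac{4n+1-i}{4n+1-2i}\le e^{|S|^2/n}.
\]
Let $t\downarrow0$ and use the lower semicontinuity of relative entropy. This gives $I(\X_S;\X_Su)\le|S|^2/n$. Finally, $\E|S|^2\le20m^2$.
\end{proof}

We need some bookkeeping for the Fano vector. Let $m\ge\ell$ and $t\ge\eta$, and put
\[
r=\min\{h,R(t)\},\qquad k_r=(h/r)^{2q/(2-q)}.
\]
Then $\eta\le r\le h$. The inequality $r^2\le R(t)^2$ and the definition of $\eta$ give
\begin{equation}\label{eq:kr}
\frac{m^2r^2}{nt^2}\le k_r\ell,\qquad 1\le k_r=\frac m\ell\Big(\frac\eta r\Big)^{2q/(2-q)}\le\frac m\ell .
\end{equation}
For a constant $A\ge1$, Lemma~\ref{lem:fano} applies with $K=\lceil Ak_r\rceil\le2An$. Its vector satisfies
\begin{equation}\label{eq:top}
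\|\theta\|_q^q=r^qK^{1-q/2}\le2Ah^q .
\end{equation}
Dividing $h$ by a constant changes the claimed lower bounds only by constants. So it suffices to construct shifts with $\|\Delta\|_q\le Ch$.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:lower}:}
We may take $\sigma=0$, because an estimator can add noise to the labels itself. We may also assume $m\ge\ell$. Indeed, replacing a smaller $m$ by $\lceil\ell\rceil\le n$ shrinks the model, and at that value $R(\eta)\ge\eta\ge ch$. Put $r=\min\{h,R(\eta)\}$. By \eqref{eq:Reta}, $r\le\eta\sqrt{n/m}$. Together with \eqref{eq:kr} for $t=\eta$, this gives
\begin{equation}\label{eq:four}
\frac rT\le4\sqrt{\frac mn},\qquad\frac{nr^2}{T^2}\le16k_r\ell,\qquad\frac{n\alpha\eta^2}{r^2}\le4k_r\ell,\qquad\frac{m^2}n\le k_r\ell .
\end{equation}

\emph{Step 1: the amplitudes.} Start from $b_0=\eta n^{-1/q}$ and define
\[
a_j=\min\Big\{\frac{b_j}4,\ \frac{\sqrt{\nu\ell/n}}{C_1\kappa(b_j)}\Big\},\qquad b_{j+1}^2=b_j^2+a_j^2 .
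\]
Let $J$ be the first index with $b_J\ge4r$; then $b_J\le5r$. By Lemma~\ref{lem:chi},
\begin{equation}\label{eq:rate}
n\chi(a_j,b_j)^2\le\nu\ell .
\end{equation}
For $j<J$ we have $b_j\kappa(b_j)\le4r/T+\sqrt\alpha\le18\sqrt{m/n}$, and so $a_j^2/b_j^2\ge c\ell/m$. Since $b_J/b_0\le5n^{1/2+1/q}$, it follows that $J\le Cm$.

On $[b_j,b_{j+1}]$, the functions $1/b$ and $\kappa(b)$ change by at most a factor of two. Writing $a_j^q=a_j^{q-2}\int_{b_j}^{b_{j+1}}2b\,db$, we obtain
\begin{align*}
\sum_{j<J}a_j^q&\le C\int_0^{5r}\Big(b^{q-1}+(n/\ell)^{1-q/2}\,b\,\kappa(b)^{2-q}\Big)\,db\\
&\le C\Big(r^q+r^q\Big(\frac{nr^2}{\ell T^2}\Big)^{1-q/2}+\Big(\frac{n\alpha}{\ell}\Big)^{1-q/2}\eta^q\Big)\le Ch^q .
\end{align*}
The second inequality uses
\[
\int_0^\infty b^{q-1}\min\{1,\eta^2/b^2\}^{2-q}\,db=\eta^q\Big(\frac1q+\frac1{4-3q}\Big).
\]
The third uses \eqref{eq:four} and the identities $r^qk_r^{1-q/2}=\eta^q(m/\ell)^{1-q/2}=h^q$.

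\emph{Step 2: the prior.} Draw $e^*\sim\mathcal E^{\otimes n}$. Build $\Delta$ from independent pieces on disjoint sets of coordinates:
\begin{itemize}
\item on the first $\lfloor p/3\rfloor$ coordinates, the vector $\theta$ of Lemma~\ref{lem:fano}, with radius $r$ and $K=\lceil Ak_r\rceil$;
\item for each $0\le j<J$, a section of $M=\lfloor p/(3J)\rfloor$ coordinates, with the entry $a_j$ at a uniform position $\iota_j$ and zeros elsewhere;
\item on $4n+2$ further coordinates, a vector $u$ uniform on the sphere of radius $b_0$.
\end{itemize}
All other entries are zero. We have $\|u\|_q^q\le(4n+2)^{1-q/2}b_0^q\le6h^q$. By Step 1 and \eqref{eq:top}, $\|\Delta\|_q^q\le(C+2A)h^q$.

\emph{Step 3: the cascade reveals little.} Let $\X_{\rm top}$, $\X^{(j)}$ and $\X_B$ be the corresponding blocks of $\X$. Let $x^{(j)}_1,\dots,x^{(j)}_M$ be the columns of $\X^{(j)}$, and put
\[
Y^{(0)}=\X_Bu+e^*,\qquad Y^{(j+1)}=Y^{(j)}+a_jx^{(j)}_{\iota_j},\qquad\mathcal X_j=(\X_B,\X^{(0)},\dots,\X^{(j-1)}).
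\]
Then $\Y=\X_{\rm top}\theta+Y^{(J)}$. The coefficient vector in $Y^{(j)}$ has norm exactly $b_j$. Unconditionally, the entries of $Y^{(j)}$ are therefore independent with density $f_{b_j}$.

The pair $(\X^{(j)},\iota_j)$ is independent of $(\mathcal X_j,Y^{(j)})$. By the chain rule and data processing,
\begin{align}
I(\mathcal X_{j+1};Y^{(j+1)})&=I(\X^{(j)};Y^{(j+1)})+I(\mathcal X_j;Y^{(j+1)}\mid\X^{(j)})\nonumber\\
&\le I(\X^{(j)};Y^{(j+1)})+I(\mathcal X_j;Y^{(j)}).\label{eq:chain}
\end{align}
Given $\X^{(j)}$, the density of $Y^{(j+1)}$ at $y$ is
\[
\frac1M\sum_{l=1}^M\prod_{i=1}^nf_{b_j}\big(y_i-a_jx^{(j)}_{l,i}\big).
\]
As a function of $\X^{(j)}$, this is an average of $M$ independent, identically distributed terms. Their mean is the marginal density $\prod_if_{b_{j+1}}(y_i)$. We bound mutual information by $\chi^2$ information and compute the variance of the average. By \eqref{eq:rate},
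\[
I(\X^{(j)};Y^{(j+1)})\le\frac{(1+\chi(a_j,b_j)^2)^n-1}{M}\le\frac{p^\nu}{M}\le\frac{6J}{n}.
\]
Summing \eqref{eq:chain} over $j<J$ and applying Lemma~\ref{lem:bottom} gives
\[
I(\mathcal X_J;Y^{(J)})\le C(1+m^2/n)+6J^2/n\le Ck_r\ell .
\]

\emph{Step 4: the large entries are hidden.} The design is independent of $\theta$, and its unused columns are independent of everything else. Hence
\[
I(\theta;\X,\Y)\le I(\theta,\X;\Y)=I(\X_{\rm top}\theta;\Y)+I(\mathcal X_J;Y^{(J)}).
\]
The vector $\X_{\rm top}\theta$ has law $N(0,r^2I_n)$ and is independent of $Y^{(J)}$. Also $r\le b_J/4$ and $\kappa(b_J)\le1/T+\sqrt\alpha\,\eta/r^2$. By Lemma~\ref{lem:chi} and \eqref{eq:four},
\[
I(\X_{\rm top}\theta;\Y)\le n\chi(r,b_J)^2\le C\Big(\frac{nr^2}{T^2}+\frac{n\alpha\eta^2}{r^2}\Big)\le Ck_r\ell .
\]
Thus $I(\theta;\X,\Y)\le Ck_r\ell$, with a constant that does not depend on $A$.

Take $A=\max\{1,40C/\nu\}$. The source carries no information, since $w=0$. By Lemma~\ref{lem:fano}, every estimator has error at least $r/2$ with probability at least $3/4$ under the prior. The vector $e^*$ has fewer than $m$ zeros with probability at most $1/4$. So for some admissible realization of $(\Delta,e^*)$, the error is at least $r/2$ with probability at least $1/2$. \qed

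\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}:}
For the upper bound, let $\tilde w$ minimize $\|\Y^S-\X^Sw'\|_2$ over $s$-sparse vectors $w'$. Since $N\ge C_0s\ell$, standard Gaussian bounds give the following with probability at least $1-C/p$:
\[
\|\X^Sv\|_2^2\ge\tfrac N2\|v\|_2^2\ \text{ for all $2s$-sparse $v$},\qquad\|\X^{S\top}\epsilon^S\|_\infty\le C\sqrt{N\ell}.
\]
The first is the restricted isometry property \citep{bddw}. For $v=\tilde w-w$, the definition of $\tilde w$ gives $\|\X^Sv\|_2^2\le2\sigma\|\X^{S\top}\epsilon^S\|_\infty\sqrt{2s}\,\|v\|_2$. We may thus take $\delta=C\sigma\sqrt{s\ell/N}\le C\sigma$ in Proposition~\ref{prop:upper}.

For the lower bound, note that $R(\sigma+\eta)\le2\max\{R(\sigma),R(\eta)\}$. It suffices to treat three terms separately.

The term $\min\{h,R(\eta)\}$ is Proposition~\ref{prop:lower}.

The term $\min\{h,R(\sigma)\}$ matters only if $m\ge\ell$ and $\sigma>\eta$. Take $w=0$ and $\Delta=\theta$ from Lemma~\ref{lem:fano}, with $r=\min\{h,R(\sigma)\}$ and $K=\lceil Ak_r\rceil$. Since $\phi_{\sigma/\alpha}\ge\alpha\phi_\sigma$, we can generate independent errors $W_i\sim N(0,\sigma^2/\alpha^2)$ as follows. With probability $\alpha$ put $W_i=\sigma\epsilon_i$, and otherwise draw $W_i$ from the remaining part of the law. Set $e_i^*=W_i-\sigma\epsilon_i$. With probability at least $3/4$ there are at least $m$ indices of the first kind, and conditionally on such a set of indices (C2) holds. By \eqref{eq:kr},
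\[
I(\theta;\X,\Y)\le\frac{n\alpha^2r^2}{2\sigma^2}\le8k_r\ell .
\]
We conclude as in Step 4 above, using \eqref{eq:top}.

For the source term, let $\sigma>0$, $\Delta=0$ and $e^*=0$. Take $w=\theta$ from Lemma~\ref{lem:fano}, with $K=s$ and $r^2=\nu\sigma^2s\ell/(40N)$. The information in both samples is at most $(N+n)r^2/(2\sigma^2)\le\nu s\ell/40$, so the lemma applies. \qed

\subsection*{C. The extended Lasso}

\noindent\textbf{Proof of Proposition \ref{prop:lasso}:}
Choose a number $B_0$ such that $\max_i(\|X_i\|_2+|\epsilon_i|)\le B_0$ with probability at least $1-1/p$, and work on this event. Put $B_1=B_0(h+\sigma)$ and $M_1=(nB_0+1)B_1$. Let $e_i^*=M_1$ on a set $\mathcal O$ of $n-m$ indices, and let $e^*_i=0$ elsewhere. Write $g_j=\sum_{i\in\mathcal O}X_{ij}$.

Suppose that some solution has $\|\hat\Delta-\Delta\|_2<h$. Then $\hat\Delta_1>0$, and the entries of $\Y-\X(w+\hat\Delta)$ are within $B_1$ of those of $e^*$. Let $\Psi$ be this vector clipped at $\pm\sqrt n\lambda_e$. The optimality conditions of \eqref{eq:pan} give $\X^\top\Psi/n\in\lambda_\Delta\partial\|\hat\Delta\|_1$. Since $\hat\Delta_1>0$, we have $(\X^\top\Psi)_1\ge(\X^\top\Psi)_j$ for all $j$.

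Put $t=\min\{\sqrt n\lambda_e,M_1\}$. Then $|\Psi_i/t-1|\le B_1/M_1\le1/(nB_0)$ for $i\in\mathcal O$, and $|\Psi_i|\le t$ for $i\notin\mathcal O$. Hence
\[
g_j-g_1\le2+\sum_{i\notin\mathcal O}\big(|X_{i1}|+|X_{ij}|\big)\qquad\text{for all }j.
\]
This inequality does not involve the tuning parameters. Take the index $j\ge2$ that maximizes $g_j$; it is independent of the rows outside $\mathcal O$. The right side is at most $2+2m+O_P(\sqrt n)\le(2/5+o_P(1))\sqrt{n\ell}$. The left side equals $(1+o_P(1))\sqrt{2(n-m)\ell}$, and $m\le n/5$. So the inequality fails with probability tending to one. \qed

\begin{thebibliography}{99}\small

\bibitem[Baraniuk et~al.(2008)]{bddw}
Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 253--263.

\bibitem[Compton and Schramm(2026)]{cs}
Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

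\bibitem[Dalalyan and Thompson(2019)]{dt}
Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. arXiv:1904.06288.

\bibitem[Diakonikolas et~al.(2025)]{dgklp}
Diakonikolas, I., Gao, C., Kane, D., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

\bibitem[Diakonikolas et~al.(2026)]{dgkpx}
Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

\bibitem[Donoho(2006)]{donoho}
Donoho, D. (2006). Compressed sensing. \emph{IEEE Trans. Inform. Theory} 52, 1289--1306.

\bibitem[d'Orsi et~al.(2021a)]{dns}
d'Orsi, T., Novikov, G. and Steurer, D. (2021a). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

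\bibitem[d'Orsi et~al.(2021b)]{dln}
d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021b). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

\bibitem[Joseph and Barron(2014)]{jb}
Joseph, A. and Barron, A. (2014). Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. \emph{IEEE Trans. Inform. Theory} 60, 919--942.

\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Li et~al.(2022)]{lcl}
Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84, 149--173.

\bibitem[Nguyen and Tran(2013)]{nt}
Nguyen, N. and Tran, T. (2013). Robust Lasso with missing and grossly corrupted observations. \emph{IEEE Trans. Inform. Theory} 59, 2036--2058.

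\bibitem[Pan(2025)]{pan}
Pan, S. (2025). Robust transfer regression with corrupted labels. arXiv:2502.16594.

\bibitem[Pensia et~al.(2022)]{pjl}
Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. \emph{Inf. Inference} 11.

\bibitem[Pisier(1981)]{pisier}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Price and Woodruff(2011)]{pw}
Price, E. and Woodruff, D. (2011). $(1+\epsilon)$-approximate sparse recovery. \emph{Proc. FOCS}.

\bibitem[Raskutti et~al.(2011)]{rwy}
Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.

\bibitem[Rousseeuw(1984)]{rous}
Rousseeuw, P. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.

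\bibitem[Wyner(1975)]{wyner}
Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 163--179.

\end{thebibliography}
\end{document}
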